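# Complexity of local descent for the *p*-median problem with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Swap local descent for the $p$-median problem with an $n\times n$ matrix of independent uniform costs. For $p=\lfloor n^\gamma\rfloor$ with fixed $0<\gamma\le 1/100$, we show that almost every matrix has a starting solution from which every pivoting rule makes $\exp(n^{\Omega(1)})$ steps. The change from polynomial to superpolynomial behavior occurs when $\ln p$ has order $\sqrt{\ln n\ln\ln n}$. For fixed $p$, the longest descent has expected length at most $n^{1+o(1)}$. For $p=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1$, the pivoting rule is decisive. The Best and Random improvement rules are polynomial on average even from the worst start, while almost every matrix admits a descent of length $\exp(n^{\Omega(1)})$ from any start fixed in advance.

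*Keywords:* Local search; $p$-median problem; Random matrices; Pivoting rules; Pseudo-Boolean functions

## 1. Introduction

An instance of the $p$-median problem consists of a set $I$ of facilities, a set $J$ of customers, and a matrix $(g_{ij})$ of service costs. One has to open a set $S\subset I$ of $p$ facilities so as to minimize $F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}$. The standard local descent algorithm exchanges an open facility for a closed one as long as this decreases $F$. A pivoting rule chooses among the improving swaps.

Alekseeva, Kochetov and Plyasunov (2008) proved that this local search problem is tight PLS-complete. Hence some matrices have a starting solution from which every pivoting rule needs exponentially many steps. Brauer (2017) obtained the same property for weighted metric facility location. Such examples are now known for very restricted constraint problems (Kaznatcheev and Volgering, 2026; Heimann et al., 2026). All of them use carefully designed weights.

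On uniform random matrices, Alekseeva et al. observed short descents, both for constant $p$ and for $p$ proportional to $n$. Following Tovey (1997), they noted that the expected number of steps would be at most quadratic for every rule if the values $F(S)$ were independent. They asked for a theoretical analysis of the case where the matrix itself is random.

We give such an analysis. Let $|I|=|J|=n$, and let the $g_{ij}$ be independent and uniform on $[0,1]$. Let $H$ be the number of steps from the worst start under the best pivoting rule, and $L\ge H$ the length of the longest descent. Put
$$\ell=\ln n,\qquad \omega=(\ln p)^2/\ell .$$
We write "whp" for "with probability tending to 1 as $n\to\infty$". Our results are as follows.

(a) If $p\le\exp(\kappa\sqrt{\ell\ln\ell})$ with fixed $0<\kappa<1/\sqrt2$, then $\mathbb E L\le n^{1+\kappa^2+o(1)}$.

(b) If $\exp(32\sqrt{\ell\ln\ell})\le p\le n^{1/100}$, then whp
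$$\exp(e^{\omega/500}/15)\le H\le L\le \exp(e^{3\omega}).$$
The lower bound is superpolynomial in this whole range. For $p=\lfloor n^\gamma\rfloor$ it is $\exp(\Omega(n^{\gamma^2/500}))$.

(c) If $p=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1$, then the Best and Random improvement rules make $O(n^4)$ steps on average from the worst start. However, whp there is a descent of length $\exp(\Omega(n^{1/250}))$ from any start fixed in advance.

The main result is the lower bound in (b). In this range of $p$, the worst-case theorem of Alekseeva et al. holds for almost all matrices. We know of no earlier lower bound of this kind, valid for all pivoting rules, for a standard local search problem with independent identically distributed data. The results are asymptotic. The bad starts in (b) and the long descents in (c) are shown to exist; we do not give an efficient way to find them.

The closest earlier work is by Michel and Scott (2024). They use the random subset sums of Lueker (1998) to produce exponentially small improvements for 3-FLIP in Max-Cut with random weights. We borrow this idea. Their graph is specially designed, and the greedy rule avoids their long path. To force every rule, we must also exclude all swaps that leave the path. We do so by planting (Achlioptas and Coja-Oghlan, 2008) and a weighted second moment (Achlioptas and Peres, 2004). Second moments were used to find local optima with a stability gap in spin glasses and random graphs by Dandi et al. (2023) and Minzer et al. (2024). Our upper bounds build on the rank arguments of Etscheid and Röglin (2017) and Angel et al. (2017), and on the bounded-degree argument of Elsässer and Tscheuschner (2011).

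Section 2 contains definitions and auxiliary facts. In Section 3, we bound the longest descent. In Section 4, we study a planted model, and in Section 5 we deduce the main theorem. Pivoting rules for $p=\lfloor\alpha n\rfloor$ are compared in Section 6. Section 7 lists open questions.

## 2. Transition graphs

Facilities are the rows of the matrix and customers are its columns. The *transition graph* has a node for every $p$-set $S$, and an arc $S\to S'$ whenever $S'$ is obtained from $S$ by a swap and $F(S')<F(S)$. A *descent* is a directed path. The height $H$ is the largest distance from a node to the set of sinks.

We assume that $n$ is large. The letters $c,C$ denote positive constants, which may depend on $\alpha$ in Section 6. For a nonempty set $S$ of any size, put $g_j(S)=\min_{i\in S}g_{ij}$ and $F(S)=\sum_j g_j(S)$. Put $y_i=1$ if $i\notin S$ and $y_i=0$ otherwise, and let $y_T=\prod_{i\in T}y_i$.

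We use the pseudo-Boolean form of $F$ (Beresnev et al., 1978). Let $A,B\subset I$ be disjoint and $B\neq\emptyset$. For $T\subseteq A$, let $\varphi_{jT}$ be the length of the set of $t\in[0,g_j(B))$ for which $\{a\in A: g_{aj}\le t\}=T$. Then
$$F(B\cup A')=\sum_{T\subseteq A}V_T\,y_T\quad\text{for all }A'\subseteq A,\qquad\text{where } V_T=\sum_j\varphi_{jT}. \tag{1}$$

A polynomial $Q=\sum_{1\le|T|\le2}a_Ty_T$ in $r$ variables is *admissible* if the $a_T$ are integers with $|a_T|\le2^r$. We consider it on the layer of 0–1 vectors with $r/2$ ones, where neighbors differ by a swap.

**Lemma 1.** *For every large $r$ of the form $16k+8$ there are an admissible $Q$ and a point of the layer from which there is exactly one maximal $Q$-decreasing path. This path has length at least $e^{0.068r}$, and none of its points has a neighbor with the same value of $Q$.*

**Proof.** Michel and Scott (2024, Theorem 2.1) construct a graph with $8k+4$ vertices, $13k+3$ edges and integer weights $|w_{uv}|\le2\cdot8^{k+1}$. From a certain cut it has exactly one maximal improving sequence of flips, of length $\Omega(3^k)$.

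No flip in this graph preserves the weight of a cut. Indeed, up to signs and a common factor, the weights at a vertex form one of the lists $(7,5,1)$, $(5,3,1)$, $(3,1,1)$, $(8,8,8,7)$, $(w,w,1)$, $(w,1,1,1)$, $(8,7)$, $(2,1)$, $(1)$, where $w\ge7$. No signed sum of such a list vanishes.

Give each vertex $v$ two variables $y_v,y_{v'}$, and put
$$Q=-\sum_{uv}w_{uv}(y_u+y_v-2y_uy_v)+\Big(1+\sum_{uv}|w_{uv}|\Big)\sum_vy_vy_{v'} .$$
On the layer, the last sum vanishes exactly when $y_v+y_{v'}=1$ for all $v$. A swap from such a point either flips one vertex or strictly increases $Q$. □

The next two lemmas are known.

**Lemma 2** (Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012; see Golovnev et al., 2024, Corollary 1.4). *For any $2^s$ distinct points $y\in\{0,1\}^n$, the vectors $(y_T)_{|T|\le K}$ have rank at least $\sum_{k\le K}\binom sk$ over $\mathbb F_2$, and hence over $\mathbb R$.*

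**Lemma 3** (Lueker, 1998, Corollary 3.3, with Markov's inequality). *Let $X_1,\dots,X_M$ be independent copies of a bounded symmetric variable whose density is bounded away from zero on some interval. There is $c>0$ such that, for large $M$, with probability at least $1-e^{-cM}$ every point of $[-cM,cM]$ is within $e^{-cM}$ of a subset sum of the $X_i$.*

**Lemma 4.** *Let $f$ be the density of $M^{-1/2}(X_1+\dots+X_M)$, where the $X_i$ are independent and uniform on $[-\frac12,\frac12]$. There is a constant $C$ such that, if $\lambda\ge1$ and $\ln M\le\lambda^2\le M/C$, then on $[-\lambda,\lambda]$ we have $f\ge e^{-C\lambda^2}$ and $\ln f$ is $C\lambda$-Lipschitz.*

**Proof.** The function $f$ is even, log-concave and at most $\sqrt M$, and its support has length $\sqrt M$. Split the summands into $k=\lceil4\lambda^2\rceil$ almost equal groups. By the central limit theorem, each group has sum at least $\sqrt{M/k}$ with probability at least $c$. Hence the normalized sum is at least $2\lambda$ with probability at least $c^k$. So $f(2\lambda)\ge c^k/\sqrt M=e^{-O(\lambda^2)}$. By concavity, the slope of $\ln f$ on $[0,\lambda]$ is at most $(\ln f(\lambda)-\ln f(2\lambda))/\lambda=O(\lambda)$ in modulus. □

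We also use the inequalities of Chernoff, Hoeffding and Bernstein. The last one concerns a sum of independent terms, each within $b$ of its mean, with total variance at most $v$. Such a sum deviates from its mean by $x$ in a given direction with probability at most $\exp(-x^2/(2v+2bx/3))$.

## 3. The longest descent

**Theorem 1.** *Put $R=\lceil p\ell\rceil$ and $u=p+R$. Let $K,s$ be positive integers with $u^{K+4}\le n$ and $\sum_{k\le K}\binom sk>R+1$. Then $\mathbb EL=O(4^su^{K/2+3}n)$.*

**Proof.** We may assume $s\le u$, since $s=u$ satisfies the hypothesis. Put $\Phi(S)=(y_T)_{|T|\le K}$.

1. Call a sequence $S_0,\dots,S_R$ of $p$-sets a *chain* if the vectors $\Phi(S_k)$ are linearly independent and each $S_k$, $k\ge1$, is a neighbor of a set $S$ with $\Phi(S)\in\operatorname{span}(\Phi(S_0),\dots,\Phi(S_{k-1}))$. Chains do not depend on the matrix.

By Lemma 2, each such span contains fewer than $2^s$ vectors $\Phi(S)$. So there are at most $n^p(2^spn)^R$ chains. Every descent with $2^s$ nodes contains a chain: begin with its first node, and repeatedly take the first node outside the current span.

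A chain uses at most $u$ facilities. Indeed, if $i\notin S_0\cup\dots\cup S_{k-1}$, then the coordinates $\{i\}$ and $\emptyset$ agree on the span, so $i\notin S$. Thus $S_k$ brings at most one new facility.

2. Fix a chain and a $u$-set $U$ containing its facilities. The vectors $\Phi(S_k)-\Phi(S_0)$, $k\ge1$, are independent. So they form a nonsingular integer matrix $G$ on some coordinates $T_1,\dots,T_R$. We may take the $T_k$ to be nonempty proper subsets of $U$.

In each column, the entries in the rows $U$ cut $[0,1]$ into $u+1$ spacings, numbered $0,\dots,u$. These are uniform on the simplex and independent of the order of the rows. For $S\subseteq U$, spacing $l$ enters $g_j(S)$ exactly when $S$ misses the first $l$ rows. In particular, spacing $u$ never enters.

Take $R$ disjoint groups of $\lfloor n/R\rfloor\ge n/u$ columns. A column of group $k$ is *useful* if its first $|T_k|$ rows form $T_k$ and the sum $W$ of its spacings $|T_k|$ and $u$ is at least $1/u$. Since $W$ is distributed as the second smallest of $u$ uniform variables, a column is useful with probability at least $u^{-K}/2$. Put $\mu=n/(4u^{K+1})\ge u^3/4$. Except with probability $Re^{-\mu/4}$, every group has at least $\mu$ useful columns.

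Condition on the orders, the sums $W$, and all other spacings. Let $Z_k$ be the sum of the spacings $|T_k|$ over the useful columns of group $k$. Its terms are independent and uniform on the intervals $[0,W]$. A log-concave density is at most the reciprocal of its standard deviation, so $Z_k$ has density at most $4u/\sqrt\mu$. The $Z_k$ are independent, and $(F(S_k)-F(S_0))_k=GZ+\text{const}$ with $|\det G|\ge1$. Therefore
$$\mathbb P\big(0\le F(S_0)-F(S_k)\le\varepsilon\text{ for all }k\big)\le(4u\varepsilon/\sqrt\mu)^R+Re^{-\mu/4}.$$

3. Put $\varepsilon=\sqrt\mu/(40u2^spn)$ and sum over the chains. Their number is $e^{O(u^2)}$, and $n^p10^{-R}\le n^{-p}$. So, except with probability $2n^{-p}$, any $2^s$ consecutive steps decrease $F$ by more than $\varepsilon$.

By Hoeffding's inequality, except with probability $2n^{-3p}$ all values $F(S)$ are within $\sqrt{2nR}$ of their common mean. Then $L\le2^s(1+2\sqrt{2nR}/\varepsilon)=O(4^su^{K/2+3}n)$. Since always $L\le n^p$, the exceptional events add $O(1)$ to the expectation. □

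**Corollary 1.** *If $p\le\exp(\kappa\sqrt{\ell\ln\ell})$ with fixed $0<\kappa<1/\sqrt2$, then $\mathbb EL\le n^{1+\kappa^2+o(1)}$. In particular, $\mathbb EL\le n^{1+o(1)}$ for fixed $p$. If $\exp(\sqrt{\ell\ln\ell})\le p\le n^{1/100}$, then whp $L\le\exp(e^{3\omega})$.*

**Proof.** In the first case take $\kappa<\kappa'<1/\sqrt2$, $s=\lceil\ell/\ln\ell\rceil$ and $K=\lceil2\kappa'\sqrt{\ell/\ln\ell}\rceil$. Then
$$\ln\binom sK\ge K\ln\frac sK=(\kappa'+o(1))\sqrt{\ell\ln\ell}>\ln(R+1),$$
and $u^{K+4}\le n^{2\kappa\kappa'+o(1)}\le n$. Theorem 1 gives $n^{1+\kappa\kappa'+o(1)}$, and we let $\kappa'\to\kappa$.

In the second case take $K=\lfloor\ell/\ln u\rfloor-4\ge0.9\ell/\ln p$ and $s=\lceil Ku^{1/K}\rceil\le\ell e^{1.2\omega}$. Since $\omega\ge\ln\ell$, we get $\ln\mathbb EL=O(e^{2.2\omega})$. Apply Markov's inequality. □

## 4. Planted solutions

In this section and the next we assume
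$$\exp(32\sqrt{\ell\ln\ell})\le p\le n^{1/100},\qquad r\text{ is even},\qquad \ell\le r\le e^{\omega/500}. \tag{2}$$
Fix a set $A$ of $r$ facilities and an admissible polynomial $Q$ in the variables $y_a$, $a\in A$. Put $q=p-r/2$. For a $q$-set $B\subset I\setminus A$, let
$$\mathcal R(B)=\{B\cup A': A'\subset A,\ |A'|=r/2\}.$$
We call $B$ *stable* if no arc leaves $\mathcal R(B)$. We look for a stable $B$ such that $F$ imitates $Q$ on $\mathcal R(B)$.

Define $K$ by $q^{K+1/2}\le n<q^{K+3/2}$, and put
$$\Lambda=q^{1/60},\qquad\tau=3\ell/q,\qquad\beta=0.4\sqrt{q\ell/n},\qquad\sigma=\sqrt{n\ell/q^3}.$$
By (2) we have $q\sim p$, $99\le K<r$, $K+2\le1.1\ell/\ln p$ and $\ln(3r\ell)\le\omega/250$. Hence
$$(3r\ell)^{K+2}\le\Lambda^{1/2}. \tag{3}$$
Since $n\ge q^{100}$, we also have $\beta=o(q^{-6})$, $q^2=o(\sigma)$ and $\sigma=o(n/q^4)$. Let $\mathcal T$ be the family of sets $T\subset A$ with $1\le|T|\le K$. Its size is at most $r^K\le\Lambda^{1/2}$.

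Fix $B$ for the rest of this section, and write $g_A$ for the rows $A$. In column $j$, let $x_j<x_j'$ be the two smallest entries in the rows $B$, and let $z_j$ be the $(K+1)$st smallest entry in the rows $A$. Put
$$\psi_j=q(x_j'-x_j)-\tfrac12(qx_j)^2,\qquad w_j=Z_j^{-1}(1+\beta\psi_j)\,\mathbf 1[x_j'\le\tau,\ x_j<z_j],$$
where $Z_j$ is determined by $\mathbb E[w_j\mid g_A]=1$. If $x'_j\le\tau$, then $|\psi_j|\le5\ell^2$, so $w_j\ge0$.

The *planted measure* $\mathbb P^*$ has density $w=\prod_jw_j$. Under $\mathbb P^*$ the columns are independent and identically distributed, and $g_A$ is uniform. The rows outside $A\cup B$ are uniform and independent of the others. The measure is invariant under permutations of $A$ and of $B$. If $w>0$, only the sets $T\in\mathcal T\cup\{\emptyset\}$ occur in (1), and $0\le\varphi_{jT}\le\tau$.

The factor $1+\beta\psi_j$ makes the facilities of $B$ expensive to close and all other facilities unprofitable to open. The indicator bounds the degree of (1).

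We introduce some more notation. The number $t_{|T|}=\mathbb E^*V_T$ depends only on $|T|$. For $T\in\mathcal T$ put
$$m_T=n/q^{|T|}\ge\Lambda^{30},\qquad M_T=\lceil m_T/20\rceil,\qquad\rho_T=\sqrt{M_T}/q .$$
A column *sees* $T$ if its entries in the rows $T$ are below $\tau$. Otherwise $\varphi_{jT}=0$ whenever $w>0$. A column is *$T$-pure* if its entries are at most $1/q$ in the rows $T$ and exceed $\tau$ in the rows $A\setminus T$. It is *crowded* if $z_j<\tau$. Pure columns are not crowded.

**Lemma 5.** *For every function $f$ of column $j$ with $|f|\le2$,*
$$\mathbb E^*f=\mathbb Ef+\beta\operatorname{Cov}(f,\psi_j)+O(q^2/n). \tag{4}$$
*For all $g_A$, $b\in B$ and $j$ we have $\mathbb P^*(g_{bj}\le\tau\mid g_A)\le\Lambda/q$. Moreover, whp $g_A$ has the following properties for all $T\in\mathcal T$:*

(i) *$\sum_j\operatorname{Var}(w_j\mid g_A)\le0.97q\ell$;*

(ii) *at most $\Lambda m_T$ columns see $T$, and at least $m_T/2$ columns are $T$-pure;*

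(iii) *$|\mathbb E^*[V_T\mid g_A]-t_{|T|}|\le\Lambda\rho_T$.*

**Proof.** Under $\mathbb P$, the variables $qx_j$ and $q(x'_j-x_j)$ converge, with all moments, to independent standard exponentials. So $\mathbb E\psi_j\to0$ and $\mathbb E\psi_j^2\to6$. Also $\mathbb P(x'_j>\tau)\le q(1-\tau)^{q-1}\le n^{-2}$ and $\beta|\psi_j|\le\beta q^2=o(1)$.

In a column that is not crowded, $w_j$ therefore differs from $(1+\beta\psi_j)/(1+\beta\mathbb E\psi_j)$ by $O(n^{-2})$ in mean. There $w_j\le2$, and $w_j$ has variance $(6+o(1))\beta^2$.

In a crowded column, split $B$ into halves. Require an entry below $z_j$ in one half and an entry below $\tau$ in the other. This gives $Z_j\ge c\min(1,qz_j)\ge cz_j/\tau$, so $w_j\le C\tau/z_j$. The density of $z_j$ at $t$ is at most $r^{K+1}t^K$. By (3),
$$\mathbb E\sum_{j\text{ crowded}}\tau/z_j\le n(r\tau)^{K+1}\le\Lambda^{1/2}q^{1/2}.$$
In particular, a column is crowded with probability at most $q/n$. Since $\beta^2\le q^2/n$, we obtain (4). Since $6n\beta^2=0.96q\ell$, Markov's inequality gives (i).

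The probability $\mathbb P^*(g_{bj}\le\tau\mid g_A)$ is at most $2\tau$ in a column that is not crowded. In a crowded column it is at most $(C\tau/z_j)(z_j+\tau qz_j)=O(\ell^2/q)$.

On average, $m_T(3\ell)^{|T|}$ columns see $T$ and $(1-o(1))m_T$ columns are $T$-pure. So (ii) follows from (3) and the inequalities of Markov and Chernoff.

Finally, $\mathbb E^*[V_T\mid g_A]$ is a sum of independent terms in $[0,\tau]$, each nonzero with probability at most $\tau^{|T|}$. Its variance is at most $n\tau^{|T|+2}\le20(3\ell)^{K+2}\rho_T^2$. Chebyshev's inequality and (3) give (iii). □

We call $g_A$ *typical* if (i)–(iii) hold. Put $\eta=e^{-\Lambda/2}$, and $a_T=0$ for $|T|>2$. We say that $B$ is *calibrated*, and denote this event by $\mathcal C$, if
$$\big|V_T-t_{|T|}-2.1\sigma\,\mathbf 1[|T|=1]-\eta a_T\big|\le e^{-\Lambda}\rho_T\qquad\text{for all }T\in\mathcal T .$$
A symmetric polynomial is constant on the layer. So if $w>0$ and $B$ is calibrated, then (1) gives a number $F_0$ with
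$$|F(S)-F_0-\eta Q(y)|\le\eta/3\qquad\text{for all }S\in\mathcal R(B). \tag{5}$$

For $D\subset B$, call a column *exposed* if it has an entry at most $\tau$ in the rows $D$. Let $\xi_D$ consist of the rows $D$ together with all entries of the exposed columns in the rows $B$. The next lemma shows that calibration is not too rare, and that knowing $\xi_D$ hardly helps to achieve it.

**Lemma 6.** *Let $g_A$ be typical and $h=\mathbb P^*(\mathcal C\mid g_A)$. Then $h\ge e^{-\Lambda^4}$. If $|D|\le\Lambda^4$ and the event $\mathcal E$ is determined by $g_A$ and $\xi_D$, then*
$$\mathbb P^*(\mathcal C\cap\mathcal E\mid g_A)\le2h\,\mathbb P^*(\mathcal E\mid g_A)+e^{-\Lambda^5}. \tag{6}$$

**Proof.** We work under $\mathbb P^*(\cdot\mid g_A)$. Put $U_T=(V_T-\mathbb E^*[V_T\mid g_A])/\rho_T$. The vector $U$ is a function of the minima $x_j$. The event $\mathcal C$ says that $U$ lies in a cube $\mathcal X$ of side $2e^{-\Lambda}$. We have $\mathcal X\subset[-2\Lambda,2\Lambda]^{\mathcal T}$, by Lemma 5(iii) and because $\sigma/\rho_T\le\sqrt{20\ell}$ for $|T|=1$.

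1. We construct two coupled copies of $(\xi_D,U)$. By Lemma 5, a column is exposed with probability at most $\Lambda^5/q=\Lambda^{-55}$. The weight $w_j$ depends only on the entries not exceeding $\tau$. So in an unexposed column, $x_j$ is independent of the entries in the rows $D$.

Draw $x_j^0$ from the law of $x_j$ in an unexposed column. In a pure column, the density of $qx_j^0$ at $t\in[1,2]$ is $(1+o(1))e^{-t}\ge1/8$. So we may draw it as follows: with probability $1/8$ we *mark* the column and take $qx^0_j$ uniform on $[1,2]$, and otherwise we use the residual law.

Independently, draw two independent copies $\xi,\xi'$ of $\xi_D$. To define $U$, read $x_j$ from $\xi$ in the columns exposed in $\xi$, and put $x_j=x_j^0$ elsewhere. Define $U'$ from $\xi'$ and the same $x^0_j$. Both $(\xi,U)$ and $(\xi',U')$ have the correct law, and $U'$ is independent of $\xi$.

2. A pure column is marked and exposed in neither copy with probability at least $1/9$. By Lemma 5(ii), except with probability $\exp(-c\Lambda^{30})$ there are at least $M_T$ such $T$-pure columns for every $T$. Select the first $M_T$ of them, and condition on everything except the values $x^0_j$ in the selected columns.

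In a selected $T$-pure column we have $\varphi_{jT}=x_j^0-\max_{a\in T}g_{aj}$, and the other coefficients do not depend on $x_j^0$. Hence
$$U=R+\Gamma,\qquad U'=R'+\Gamma .$$
Here $R,R'$ are fixed by the conditioning, and the coordinates $\Gamma_T$ are independent with the density of Lemma 4 for $M=M_T$.

3. Without this conditioning, $U_T$ is a centered sum of at most $\Lambda m_T$ independent terms. Each term has range at most $3\ell/\sqrt{M_T}\le\Lambda^{-14}$, and the squared ranges sum to at most $180\Lambda\ell^2\le\Lambda^{3/2}$. Hoeffding's inequality gives
$$\Pr(|U_T|>\lambda)\le2\exp(-2\lambda^2/\Lambda^{3/2}),\tag{7}$$
and the same bound holds for $\Gamma_T$.

Take $\lambda=\Lambda$. With probability at least $1/2$, the selection succeeds and $\|R\|_\infty\le2\Lambda$. In that case $\mathcal X-R\subset[-4\Lambda,4\Lambda]^{\mathcal T}$. By Lemma 4,
$$h\ge\tfrac12\big(2e^{-\Lambda}e^{-16C\Lambda^2}\big)^{|\mathcal T|}\ge e^{-\Lambda^4}.$$

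4. The difference $R_T-R'_T=U_T-U'_T$ is a sum of independent symmetric terms. Each is bounded by $\Lambda^{-14}$ and vanishes unless its column is exposed in one of the copies. The total variance is at most $2\Lambda^{-55}\Lambda^{3/2}$. By Bernstein's inequality, $|R_T-R'_T|>\Lambda^{-6}$ has probability at most $2e^{-\Lambda^8}$.

Use also (7) with $\lambda=\Lambda^4$. Except with probability $e^{-\Lambda^5}$, the selection succeeds, $\|R\|_\infty\le2\Lambda^4$ and $\|R-R'\|_\infty\le\Lambda^{-6}$. Apply Lemma 4 with $\lambda=3\Lambda^4$. The densities of $\Gamma$ at corresponding points of $\mathcal X-R$ and $\mathcal X-R'$ differ by a factor of at most $\exp(3C|\mathcal T|\Lambda^{-2})\le2$. Therefore
$$\Pr(U\in\mathcal X,\ \xi\in\mathcal E)\le2\Pr(U'\in\mathcal X,\ \xi\in\mathcal E)+e^{-\Lambda^5}.$$
Since $U'$ is independent of $\xi$, this is (6). □

Now we condition on calibration. Put
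$$\mathbb P^\circ(\cdot)=\mathbb E\big[\mathbf 1[g_A\text{ is typical}]\ \mathbb P^*(\cdot\mid g_A,\mathcal C)\big].$$

**Lemma 7.** $\mathbb P^\circ(B\text{ is not stable})=o(1)$.

**Proof.** Call an event *negligible* if its $\mathbb P^*$-probability is at most $e^{-\Lambda^5}$. By Lemma 6, its $\mathbb P^\circ$-probability is at most $e^{\Lambda^4-\Lambda^5}$. For $i\notin Y$ put
$$d_j(Y,i)=(g_j(Y)-g_{ij})^+-\tfrac12g_j(Y)^2,\qquad d(Y,i)=\sum_jd_j(Y,i).$$
The swap from $Y\cup\{i\}$ to $Y\cup\{i'\}$ is improving if and only if $d(Y,i')>d(Y,i)$. Under $\mathbb P$, the term $d_j(Y,i)$ has conditional mean zero given the rows $Y$. Define the *score* of a facility $i$ as $s_i=d(B\setminus\{i\},i)$. We will use the identity $n\beta/q^2=0.4\sigma$.

1. We claim that, outside a negligible event,
$$|d(Y,i)-s_i|\le0.01\sigma\quad\text{whenever }Y\subset A\cup B,\ |B\setminus Y|\le1,\ i\notin Y. \tag{8}$$
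Let $f=d_j(Y,i)-d_j(B\setminus\{i\},i)$ and $\bar x=g_j(Y\cap B)$. Then $\mathbb Ef=0$ and $|f|\le\bar x\,\mathbf 1[g_{ij}<\bar x]+\bar x^2/2$. Moreover, $f=0$ unless one of at most $r+1$ further entries is below $\bar x$. So $\mathbb E|f|=O(r/q^3)$ and $\mathbb Ef^2=O(r/q^4)$.

Since $|\psi_j|\le5\ell^2$ except with probability $n^{-2}$, we get $\operatorname{Cov}(f,\psi_j)=O(r\ell^2/q^3)$. Apply (4) to $f$ and to $f^2/2$. Under $\mathbb P^*$, the difference in (8) has mean $O(\sigma r\ell^2/q+q^2)=o(\sigma)$ and variance $O(nr/q^4)$. Bernstein's inequality bounds the probability of failure by $2\exp(-cq\ell/r)$. There are at most $2^r(q+1)n$ pairs $(Y,i)$, and the claim follows.

Put $W=\frac12\sum_jx_j^2$. It has variance $O(n/q^4)$, and $\mathbb E^*x_j^3=(6+o(1))/q^3$. In the same way, outside a negligible event,
$$|W-\mathbb E^*W|\le0.005\sigma,\qquad\tfrac13\sum_jx_j^3\le2.01\sigma^2/\ell. \tag{9}$$

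2. Let $i\notin A\cup B$. Given the rows $A\cup B$, row $i$ is uniform under $\mathbb P^\circ$. So $s_i$ is a sum of bounded independent centered terms, with variance at most $\frac13\sum_jx_j^3$. If (9) holds, then $s_i>2.05\sigma$ has probability at most $n^{-1.04}$. Hence $s_i\le2.05\sigma$ for all such $i$, except with $\mathbb P^\circ$-probability $o(1)$.

3. Let $a\in A$. By (1),
$$s_a=F(B)-F(B\cup\{a\})-W=\sum_{T\ni a}V_T-W .$$
The term $d_j(B,a)$ is centered and uncorrelated with $\psi_j$, so (4) gives $\mathbb E^*s_a=O(q^2)$. That is, $\sum_{T\ni a}t_{|T|}=\mathbb E^*W+O(q^2)$. Calibration and (9) now imply $|s_a-2.1\sigma|\le0.01\sigma$.

4. Let $b\in B$ and $f_b=d_j(B\setminus\{b\},b)$. Then $\mathbb Ef_b=0$ and $\mathbb Ef_b^2=(2+o(1))/q^3$. Direct summation gives
$$q\sum_{b\in B}f_b=\psi_j-\tfrac q2(x_j'^2-x_j^2).$$
By symmetry, $\operatorname{Cov}(f_b,\psi_j)=(6+o(1))/q^2$. By (4), under $\mathbb P^*$ the score $s_b$ has mean $(2.4+o(1))\sigma$ and variance $(2+o(1))\sigma^2/\ell$. Bernstein's inequality gives $\mathbb P^*(s_b<2.17\sigma)\le n^{-0.013}$.

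A column contributes to $s_b+W$ only if $g_{bj}=x_j\le\tau$. So the event
$$\mathcal E_b=\{s_b+W-\mathbb E^*W<2.16\sigma\}$$
is determined by $\xi_{\{b\}}$. By (9), $\mathbb P^*(\mathcal E_b)\le n^{-0.013}+e^{-\Lambda^5}$. By (6), $\mathbb P^\circ(\mathcal E_b)\le3n^{-0.013}$. As $q\le n^{0.01}$, we have $s_b\ge2.15\sigma$ for all $b\in B$, except with $\mathbb P^\circ$-probability $o(1)$.

5. Combine these bounds with (8). For all pairs $(Y,i)$ in (8),
$$d(Y,i)\ \begin{cases}\ge2.14\sigma,& i\in B,\\ \in[2.08\sigma,\,2.12\sigma],& i\in A,\\ \le2.06\sigma,& i\notin A\cup B.\end{cases}$$
So an improving swap from a solution in $\mathcal R(B)$ must exchange two facilities of $A$. □

## 5. The typical complexity

We return to the uniform measure and show that some set $B$ behaves like the planted one.

**Theorem 2.** *Assume (2). Fix a set $A$ of $r$ facilities and an admissible polynomial $Q$. Then whp, uniformly in $p$, $r$ and $Q$, there is a set $B\subset I\setminus A$ of size $p-r/2$ with the following properties:*

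(1) *no arc of the transition graph leaves $\mathcal R(B)$;*

(2) *if $S,S'\in\mathcal R(B)$ and $Q(y(S'))<Q(y(S))$, then $F(S')<F(S)$.*

**Proof.** By (5), it suffices to find a stable calibrated set $B$ with $w>0$. Fix a typical $g_A$. Steps 1 and 2 are conditional on it.

1. For $D\subset B$, let $w_D=\mathbb E[w\mid\text{rows }D]$ and $h_D=\mathbb P^*(\mathcal C\mid\text{rows }D)$. Call $B$ *regular* if $h_D\le3h$ for all $D\subset B$ with $|D|\le\Lambda^4$.

Apply (6) to $\mathcal E=\{h_D>3h\}$. The left side is at least $3h\,\mathbb P^*(\mathcal E)$, so $\mathbb P^*(\mathcal E)\le e^{-\Lambda^5}/h$. Hence
$$\mathbb P^*(B\text{ is not regular}\mid\mathcal C)\le(q+1)^{\Lambda^4}e^{-\Lambda^5}/h^2=o(1).$$
For each $q$-set $B\subset I\setminus A$ put
$$X_B=h^{-1}w\,\mathbf 1[B\text{ is calibrated and regular}].$$
This is the same symmetric function of the rows $B$ for all $B$, and $\mathbb EX_B=1-o(1)$. Let $\bar X$ be the average of the $X_B$.

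2. If $B$ and $B'$ are disjoint, then $X_B$ and $X_{B'}$ are independent. Otherwise let $D=B\cap B'$ and $k=|D|\ge1$. Given the rows $D$, the two variables are independent and have the same mean.

For $k\le\Lambda^4$, this mean is at most $w_D(h_D/h)\mathbf 1[h_D\le3h]\le3w_D$. For $k>\Lambda^4$, it is at most $w_D/h\le e^kw_D$. In both cases $\mathbb EX_BX_{B'}\le9^k\,\mathbb Ew_D^2$.

For a symmetric function of $q$ independent identically distributed variables, the conditional expectation given $k$ of them has at most $k/q$ times the variance of the function (Hoeffding, 1948). The columns are independent, so Lemma 5(i) yields
$$\mathbb Ew_D^2\le\prod_j\Big(1+\frac kq\operatorname{Var}w_j\Big)\le n^{0.97k}.$$
Two random $q$-subsets of $I\setminus A$ share $k$ elements with probability at most $(q^2/(n-r))^k\le(2n^{-0.98})^k$. Therefore
$$\operatorname{Var}\bar X\le\sum_{k\ge1}(18n^{-0.01})^k=o(1).$$
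Since $g_A$ is typical whp, we conclude that whp $g_A$ is typical and $\bar X\ge1/2$.

3. Let $\bar X'$ be the average of $X_B\mathbf 1[B\text{ is not stable}]$ for typical $g_A$, and zero otherwise. By Lemma 7,
$$\mathbb E\bar X'\le\mathbb P^\circ(B\text{ is not stable})=o(1).$$
So whp $\bar X'<\bar X$, and some stable set $B$ has $X_B>0$. □

**Corollary 2.** *Let $\exp(32\sqrt{\ell\ln\ell})\le p\le n^{1/100}$. Then whp there is a starting solution from which the local descent makes at least $\exp(e^{\omega/500}/15)$ steps, whatever pivoting rule is used. Consequently, whp both $\ln\ln H$ and $\ln\ln L$ have order $(\ln p)^2/\ln n$.*

**Proof.** Let $r$ be the largest number of the form $16k+8$ not exceeding $e^{\omega/500}$. Since $e^{\omega/500}\ge\ell^2$, condition (2) holds. Apply Theorem 2 to the polynomial of Lemma 1. At each point of the path of that lemma, all neighbors have a different value of $Q$. So the improving swaps for $F$ are exactly those for $Q$, and the descent is forced to follow the whole path. The matching upper bound is in Corollary 1. □

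## 6. Pivoting rules

Now let $p=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1$. The *Best improvement* rule moves to a neighbor with the smallest value of $F$. The *Random improvement* rule moves to a uniformly chosen better neighbor.

The *loss* of $b\in S$ is $F(S\setminus\{b\})-F(S)$, and the *gain* of $i\notin S$ is $F(S)-F(S\cup\{i\})$. Opening more facilities cannot increase a loss or a gain. So a swap decreases $F$ by at least the gain minus the loss.

**Theorem 3.** *Let $p=\lfloor\alpha n\rfloor$. For the Best or the Random improvement rule, let $N(g)$ be the maximum, over all starting solutions, of the expected number of steps on the matrix $g$. Then $\mathbb EN(g)=O(n^4)$. In particular, $\mathbb EH=O(n^4)$.*

**Proof.** Let $g'_j(S)$ be the second smallest entry of column $j$ in the rows $S$. We have $\mathbb P(g'_j(S)>x)\le2(1-x)^{\lfloor p/2\rfloor}$, so $\mathbb E\exp(pg'_j(S)/4)=O(1)$. Take a large constant $C$. Except with probability $O(n2^{-n})$, we have $\sum_jg'_j(S)\le C$ for all $p$-sets $S$, and all column minima $\mu_j$ are at most $1/2$. Every descent has fewer than $2^n$ steps, so the exceptional event adds $O(n)$ to the expectation. We disregard it.

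Then $F(S)\le C$, and at least $p/2$ open facilities have loss at most $2C/p$. Put $\theta=3C/p$, and call $S$ *tame* if all gains are at most $\theta$.

1. If $S$ is not tame, at least $p/2$ swaps decrease $F$ by at least $C/p$. A descent contains at most $p$ decreases of this size. The Best rule always makes one from such an $S$, and the Random rule does so with probability at least $1/(2n)$. So the expected number of steps from solutions that are not tame is at most $2np$.

2. Let $S$ be tame, and let $S'=(S\setminus\{b\})\cup\{i\}$ be better. Tameness gives $g_j(S)\le\mu_j+\theta$ for all $j$. We also have $F(S')<F(S\cup\{i\})+\theta$, and $g_j(S')\ge g_j(S\cup\{i\})$ for all $j$. Hence $g_j(S')\le\mu_j+2\theta$. So in both solutions customer $j$ is served from the set $N_j=\{k: g_{kj}\le\mu_j+2\theta\}$.

Condition on the minima $\mu_j$, their positions, and the sets $N_j$. The nonminimal entries in the $N_j$ are independent and uniform on intervals of length $2\theta$. The improvement $F(S)-F(S')$ is a nonzero linear form. It is a sum, over the columns with $N_j\cap\{b,i\}\ne\emptyset$, of differences of two entries from $N_j$. Each such form lies in $(0,\varepsilon]$ with probability at most $\varepsilon/(2\theta)$.

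For given $b$ and $i$, the number of forms is at most the product of $|N_j|^2$ over these columns. Given $\mu_j\le1/2$, the variable $|N_j|-1$ is dominated by a binomial variable with parameters $n$ and $4\theta$. So the expected number of forms is at most $(1+2\,\mathbb E[|N_j|^3;\mu_j\le\frac12]/n)^n=O(1)$.

Let $\delta$ be the smallest improvement on an arc leaving a tame solution. We have shown that $\mathbb P(\delta\le\varepsilon)=O(n^3\varepsilon)$. At most $\min(C/\delta,2^n)$ steps start from tame solutions. The expectation of this bound is at most $1+\int_1^{2^n}O(n^3/t)\,dt=O(n^4)$. □

Unlike the bound for independent values $F(S)$, this theorem does not extend to all pivoting rules, even for a random start.

**Theorem 4.** *Let $p=\lfloor\alpha n\rfloor$, and let $S_0$ be chosen independently of the matrix. Then whp there is a descent of length $\exp(\Omega(n^{1/250}))$ from $S_0$.*

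**Proof.** Let $r$ be the largest number of the form $16k+8$ not exceeding $n^{1/250}$, and take $Q$ from Lemma 1. Split $I\setminus S_0$ into a set $A$ of size $r$ and two sets $O',O''$ of size $\Theta(n)$. Put
$$M=r^2,\qquad\theta_0=2r/\sqrt n,\qquad\theta=r^2\theta_0,\qquad\lambda=2\ell/p.$$
All assertions below hold whp.

1. *Control columns.* Let $T\subset A$ and $|T|\in\{1,2\}$. By Chernoff's inequality, there are at least $M$ columns whose entries are below $\theta_0$ in the rows $T$ and above $2\theta$ in the rows $A\setminus T$. Call the first $M$ of them *$T$-control* columns. There are at most $r^4$ control columns in total. The other columns are *ordinary*.

A control column *blocks* a row outside $A$ if their common entry is at most $\theta$. Since $r^4\theta=O(n^{-0.472})$, at most $n^{0.53}$ rows are blocked. Let $S_1$ consist of the unblocked rows of $S_0$. Then $g_j(S_1)\le\lambda$ in all ordinary columns, and $\theta<g_j(S_1)\le2\theta$ in all control columns.

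2. *Removing the blocked facilities.* Process the control columns one at a time. At stage $j$, remove the remaining facilities of $S_0$ blocked by $j$, in increasing order of $g_{bj}$. We bound the losses as if nothing were inserted.

For each control column, consider its nearest facility in $S_0$ and its nearest facility in $S_0$ that it does not block. Neither of them is blocked by another column, since this fails with probability $O(r^8\theta)$. So the removal of $b$ at stage $j$ does not affect the other control columns, and its loss is at most
$$\Delta_{bj}+\sum_{j'\text{ ordinary}}(g_{j'}(S_1)-g_{bj'})^+ .$$
Here $\Delta_{bj}$ is the distance from $g_{bj}$ to the next larger entry of column $j$ among the rows of $S_0$ blocked by no other column.

We work on the event that at most $n^{0.53}$ rows are blocked. Given $g_{bj}$ and the other control columns, $\mathbb P(\Delta_{bj}>x)\le(1-x)^{0.95p}$. Given all control columns, the terms $X$ of the sum are independent and satisfy $\mathbb Ee^{0.9pX}=1+O(1/p)$. Hence the expected number of removals with loss above $x$ is $O(n^{0.53}e^{-0.9px})$. So all losses are at most $x_2=0.7\ell/p$, and all but $n^{0.18}$ of them are at most $x_1=0.4\ell/p$.

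Let $O_1$ consist of the first $\lceil n^{0.95}\rceil$ unblocked rows of $O'$. Call $i\in O_1$ an *$x$-reserve* if some ordinary column has an entry at most $1/n$ in row $i$ and entries above $x+1/n$ in all other rows of $S_0\cup O_1$. There are $\Theta(n^{0.55})$ such columns for $x=x_1$ and $\Theta(n^{0.25})$ for $x=x_2$. Their rows $i$ are independent and uniform in $O_1$, so the numbers of distinct reserves have the same orders.

An $x$-reserve has gain above $x$ with respect to any subset of $S_0\cup O_1$ not containing it. So we can pair the removals with distinct reserves in such a way that all swaps are improving. We arrive at a solution $S_2$ with $S_1\subset S_2\subset S_1\cup O_1$.

3. *Calibration.* Call an ordinary column *relevant* if it has an entry at most $\lambda$ in the rows $A$. There are at most $r\ell^2$ relevant columns, and none has three such entries.

A row $i\in O''$ is a *calibrator* of the control column $j$ if $g_{ij}\in[\theta_0,\theta]$, its entries in the other control columns exceed $2\theta$, and its entries in the relevant columns exceed $\lambda$. A given row has this property with probability $(1-o(1))\theta$. So every control column has at least two calibrators. The entries $e_j^0,e_j^1$ of the first two are independent and uniform on $[\theta_0,\theta]$. Choose one of these two calibrators for each control column, and let $e_j$ be its entry.

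Each ordinary column has a uniformly distributed nearest facility in $S_1$. Hence $\Omega(n)$ facilities of $S_2$ serve no customer. Exchange such facilities, one by one, for the chosen calibrators and then for any prescribed $r/2$ facilities of $A$. These removals cost nothing. Each swap is improving, because a calibrator improves its own column and a facility $a\in A$ improves the $\{a\}$-control columns. We arrive at a solution $B\cup A'$, where $B$ does not depend on $A'$.

In (1) for this $B$, only sets with $|T|\le2$ occur. For $T\neq\emptyset$,
$$V_T=\sum_{j\ T\text{-control}}e_j+b_T,\qquad|b_T|\le(r+1)M\theta_0+r\ell^2\lambda=o(M\theta),$$
where $b_T$ does not depend on the choice of calibrators. The sum of the $e_j^0$ is $M\theta/2+o(M\theta)$ for every $T$. Our choices add to it an arbitrary subset sum of the differences $e^1_j-e^0_j$.

Put $\eta=\theta2^{-r}$, and apply Lemma 3 to these differences divided by $\theta-\theta_0$. We can choose the calibrators so that
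$$|V_T-M\theta/2-\eta a_T|\le\theta e^{-cM}\qquad\text{for all }T\text{ with }|T|\in\{1,2\}.$$
Then $F(B\cup A')$ is within $\eta/3$ of $\text{const}+\eta Q$ on the layer. Let $A'$ correspond to the first point of the path in Lemma 1. This path continues our descent for at least $e^{0.068r}$ steps. □

## 7. Conclusions

We have shown that the exponential behavior of the Swap local descent does not require a specially designed matrix. For $\exp(32\sqrt{\ell\ln\ell})\le p\le n^{1/100}$, almost every matrix has a start from which all pivoting rules are superpolynomial, and for $p$ a power of $n$ they need $\exp(n^{\Omega(1)})$ steps. The height of the transition graph is not monotone in $p$: it is polynomial on average both for small $p$ and for $p=\lfloor\alpha n\rfloor$. In the last case, polynomial running time is a property of particular pivoting rules.

Several questions remain. Our bounds do not determine the height for $n^{1/100}<p=o(n)$, or the exact constant in the threshold, which we place between $1/\sqrt2$ and $32$. The bound $O(n^4)$ is far from the linear growth seen in experiments. It is also open whether the Best improvement rule is polynomial from a random start for $p=\lfloor n^\gamma\rfloor$, and whether the Worst improvement rule is polynomial for $p=\lfloor\alpha n\rfloor$.
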